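# When Is the Inverse Optimum Equal to the Optimality Gap? Dichotomies for Problems with Local Costs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Given an optimization problem and a feasible solution $x^0$, the unit weight $L_1$ inverse problem asks for the least total change in the costs that makes $x^0$ optimal. Ahuja and Orlin observed that for 0-1 problems this change is at least the optimality gap of $x^0$, and they used reduced costs to prove equality for shortest paths and assignments. We determine how far this identity extends among problems whose objective is a sum of $m$ cost tables over a finite label set, where every finite table entry may be changed. In each of two settings, the identity holds for all instances built from a given set of tables if and only if all these instances admit reduced costs. For networks, where a variable joins at most two gates and arbitrary unary costs are allowed, the worst ratio of the inverse optimum to the gap is either 1 or at least 3/2, and 3/2 is best possible. When variables may be shared freely, the worst ratio is either 1 or $\Theta(\sqrt m)$. In this second setting, for every finite set of tables, the inverse problem is polynomially solvable whenever the original problem is. If in addition all entries are finite and $\mathrm P\ne\mathrm{NP}$, then the Ahuja–Orlin identity holds exactly for the polynomially solvable problems.

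## 1. INTRODUCTION

There are two natural ways to measure how far a feasible solution $x^0$ is from being optimal. Its *gap* is the amount by which its cost exceeds the optimum. Its *inverse optimum* is the least $L_1$ change in the costs after which it is optimal. Ahuja and Orlin [1998] showed that in a 0-1 problem the gap is a lower bound on the inverse optimum. For shortest paths and assignments they attained the bound by lowering each cost used by $x^0$ by its reduced cost, so that solving the original, or *forward*, problem also solves the inverse problem. We ask which problems share this property, and how badly it can fail for the others.

Earlier work settles the question for particular problems; Heuberger [2004] surveys the area. Bérczi, Mendoza-Cadena and Varga [2023] discuss min-max formulas for paths, bipartite matchings and arborescences. Frank and Horváth [2026] contrast the gap formula for assignments with the more involved formula for arborescences. Frank and Murota [2022] give a general formula for box-TDI systems, and Liu and Zhang [2003] solve the inverse nonbipartite matching problem by the ellipsoid method. Ahuja and Orlin [2001] prove that an inverse problem is polynomially solvable if the forward problem is polynomially solvable for *every* linear cost function. That hypothesis usually fails for the problems studied here. For example, arbitrary changes to the cost tables of a minimum cut problem can turn it into a maximum cut problem.

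Our framework is that of valued constraint satisfaction, which includes most discrete problems with local costs. The power of linear programming in this framework was characterized by Kolmogorov, Thapper and Živný [2015]. The complexity of the forward problem was classified by Thapper and Živný [2016] for finite costs, and in general, relative to the feasibility problem, by Kozik and Ochremiak [2015] and Kolmogorov, Krokhin and Rolínek [2017]. To our knowledge, the ratio of the inverse optimum to the gap has not been classified before.

In this paper, we prove converses to the argument of Ahuja and Orlin. Call an instance *exact* if its local linear programming relaxation, with unusable labels deleted, has the true optimal value. Exact instances have reduced costs, and the identity follows easily for them. We show that a single inexact instance can always be assembled into instances on which the identity fails by a definite factor. Table 1 lists the results. The statements about ratios need no complexity assumption, except in the last row.

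| **Class of problems** | **Worst ratio of inverse optimum to gap** |
|---|---|
| All instances with $m$ terms | At most $2\sqrt m$ (Lemma 2) |
| Networks over any gate set, with arbitrary unary costs | 1 if all are exact; otherwise at least 3/2 (Theorem 1) |
| Matching networks | Exactly 3/2 (Theorem 2) |
| Any set of tables, variables shared freely | 1 if all instances are exact; otherwise $\Theta(\sqrt m)$ (Theorem 3) |
| The same, for a finite set with a polynomial forward problem | 1 unless $\mathrm P=\mathrm{NP}$; the inverse problem is polynomial in either case (Theorem 4) |

Table 1. Results for the unit weight $L_1$ inverse problem in which every finite table entry may change.

For minimum cuts and minimum cost flows, Ahuja and Orlin allow only certain changes to the tables. Such a restriction can only increase the inverse optimum, so our lower bounds remain valid under it, but the identity need not. Section 2 treats the version in which only linear costs may change.

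Theorem 1 has an elementary proof based on a minimum mean cycle. Theorem 3 uses two published results, stated as Properties 1 and 2. It covers all sets of tables, including those whose feasibility problem is NP-hard.

## 2. PRELIMINARIES

Let $D$ be a finite set of *labels*. A *table* of arity $k\ge1$ is a function $f:D^k\to\mathbb Q\cup\{\infty\}$. A tuple $\mathbf a$ is a *finite tuple* of $f$ if $f(\mathbf a)<\infty$. An *instance* $I$ has a set $V$ of variables and $m$ *terms*. Term $t$ consists of a table $f_t$ and a list $(v_{t1},\dots,v_{tk})$ of variables, possibly with repetitions. Unless we say otherwise, every variable occurs in some term. For $x\in D^V$, let $x_t$ be the tuple of labels on the list of $t$. The cost of $x$ is
$$c(x)=\sum_t f_t(x_t).$$
We call $x$ *feasible* if its cost is finite, and we call $I$ feasible if it has such a solution. The forward problem is to compute $\mathrm{opt}(I)=\min_x c(x)$.

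Let $x^0$ be feasible and put $\mathrm{gap}=c(x^0)-\mathrm{opt}(I)$. In the inverse problem we replace the finite entries $f_t(\mathbf a)$ by real numbers $d_t(\mathbf a)$, separately for each term, so that $x^0$ becomes optimal. Infinite entries stay infinite. We denote by $\mathrm{inv}$ the minimum of $\sum_{t,\mathbf a}|d_t(\mathbf a)-f_t(\mathbf a)|$. This is the inverse problem of Ahuja and Orlin for the 0-1 program with one indicator variable for each finite entry.

A feasible solution $y$ *touches* the terms in $T(y)=\{t:y_t\ne x^0_t\}$. We put $\mathrm{gain}(y)=c(x^0)-c(y)$.

**Lemma 1.** *The inverse optimum is*
$$\mathrm{inv}=\min\Big\{\sum_t\delta_t:\ \delta\ge0,\ \sum_{t\in T(y)}\delta_t\ge \mathrm{gain}(y)\text{ for every feasible }y\Big\}.\tag{2.1}$$

**Proof.** Given such a $\delta$, lowering each entry $f_t(x^0_t)$ by $\delta_t$ makes $x^0$ optimal. Conversely, suppose that $x^0$ is optimal for the tables $d_t$, and let $\delta_t=\sum_{\mathbf a}|d_t(\mathbf a)-f_t(\mathbf a)|$. For feasible $y$,
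$$0\le\sum_{t\in T(y)}\big(d_t(y_t)-d_t(x^0_t)\big)\le-\mathrm{gain}(y)+\sum_{t\in T(y)}\delta_t.\qquad ♦$$

Taking $y$ optimal gives the bound $\mathrm{inv}\ge\mathrm{gap}$ of Ahuja and Orlin. Adding several constraints of (2.1) gives a second bound. If $y^1,\dots,y^n$ are feasible and no term is touched by more than two of them, then
$$\mathrm{inv}\ge\tfrac12\sum_{i=1}^n\mathrm{gain}(y^i).\tag{2.2}$$

The program (2.1) is the covering program of a coalition game whose players are the terms. The ratio $\mathrm{inv}/\mathrm{gap}$ is the relative cost of stability of this game. Bousquet, Li and Vetta [2015] study how that quantity depends on the interaction graph, whereas we study how it depends on the tables. The next bound adapts the greedy argument for weighted set packing (Halldórsson [2000]).

**Lemma 2.** $\mathrm{inv}\le2\sqrt m\cdot\mathrm{gap}$.

**Proof.** Start with $\delta_t=\mathrm{gap}/\sqrt m$ for every $t$. This satisfies the constraints with $|T(y)|\ge\sqrt m$. Scan the remaining feasible solutions of positive gain in order of nonincreasing gain. Keep $y$ if it touches no term touched by a solution already kept, and in that case add $\mathrm{gain}(y)$ to $\delta_t$ for each $t\in T(y)$. A discarded solution shares a term with a kept solution of at least the same gain, so all constraints now hold.

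The kept solutions touch disjoint sets of terms, so their changes to $x^0$ can be made simultaneously. Their gains therefore sum to at most $\mathrm{gap}$. Each of the two stages thus contributes at most $\sqrt m\cdot\mathrm{gap}$. ♦

For a feasible instance, let $D_v$ be the set of labels that the variable $v$ takes in feasible solutions. The *local linear program* chooses a probability distribution $\mu_v$ on $D_v$ for each variable, and a distribution $\mu_t$ on the finite tuples of $f_t$ for each term. It requires the $i$-th marginal of $\mu_t$ to be $\mu_{v_{ti}}$, and it minimizes $\sum_t\mathbb E_{\mu_t}f_t$. Its value $\mathrm{LP}(I)$ is at most $\mathrm{opt}(I)$. We call $I$ *exact* if the two are equal.

By duality, there are potentials $\pi_{ti}(a)$ such that
$$\sum_{(t,i):\,v_{ti}=v}\pi_{ti}(a)=0\quad(v\in V,\ a\in D_v),\qquad \mathrm{LP}(I)=\sum_t\min_{\mathbf a}\Big(f_t(\mathbf a)+\sum_i\pi_{ti}(a_i)\Big).$$
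Each minimum is over the tuples with $a_i\in D_{v_{ti}}$. The *reduced cost* $f^\pi_t(\mathbf a)\ge0$ is the expression in parentheses minus its minimum. The potentials cancel on every feasible $y$, so
$$c(y)=\mathrm{LP}(I)+\sum_tf_t^\pi(y_t).\tag{2.3}$$
Such transformations are standard; see Werner [2007]. The following lemma is the argument of Ahuja and Orlin in our notation.

**Lemma 3.** *Suppose that there are functions $\bar f_t\ge0$ with $c(y)=\mathrm{opt}(I)+\sum_t\bar f_t(y_t)$ for every feasible $y$. Then $\delta_t=\bar f_t(x^0_t)$ is optimal in (2.1), and $\mathrm{inv}=\mathrm{gap}$. In particular, this holds for every exact instance.*

**Proof.** We have $\mathrm{gain}(y)=\sum_{t\in T(y)}(\bar f_t(x^0_t)-\bar f_t(y_t))\le\sum_{t\in T(y)}\delta_t$, and $\sum_t\delta_t=\mathrm{gap}$. For an exact instance, use (2.3). ♦

**Linear Version**

Suppose that we may only add a cost $\eta_v(a)$ for giving label $a$ to variable $v$, at the price $\sum|\eta_v(a)|$. Let $\mathrm{inv}_{\rm lin}$ be the resulting optimum. If all arities are at most $k$, then
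$$\mathrm{inv}\le\mathrm{inv}_{\rm lin}\le k\cdot\mathrm{inv}.\tag{2.4}$$
For the first inequality, charge $\sum_a|\eta_v(a)|$ to one term containing $v$; this gives a solution of (2.1). For the second, lower the cost of the label $x^0_v$ by the sum of $\delta_t$ over the terms containing $v$.

## 3. THE INVERSE PROBLEM ON NETWORKS

In this section, we study problems in which a variable joins at most two constraints, as an arc joins two nodes. We show that reduced costs are the only possible reason for the identity $\mathrm{inv}=\mathrm{gap}$ to hold throughout such a class.

A *gate set* is a set $\Gamma$ of tables, together with a type for each argument position of each table and a symmetric relation saying which types are *compatible*. A *network* over $\Gamma$ is an instance whose terms are *gates*, with tables from $\Gamma$, and arbitrary unary tables. Each variable must fill either one gate position or two compatible gate positions. We call it a *free end* in the first case and a *link* in the second.

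For example, the assignment problem uses gates requiring exactly one argument to be 1, with row positions compatible only with column positions. Making all positions compatible gives the perfect matching problem. Flow problems use conservation gates, with outgoing positions compatible with incoming ones.

**Theorem 1.** *For every gate set on a finite label set, exactly one of the following holds.*

*(a) Every feasible network is exact, and $\mathrm{inv}=\mathrm{gap}$ for every feasible $x^0$.*

*(b) Some network has a feasible $x^0$ with $\mathrm{inv}\ge\frac32\,\mathrm{gap}>0$.*

By Lemma 3, it suffices to derive (b) from the existence of an inexact feasible network. We assume that there is one, and let $I$ be one with the fewest links.

A network without links is exact: drawing the tuple of each gate independently from $\mu_t$ gives a solution whose expected cost is the cost of $\mu$. So $I$ has a link $e$. Add unary terms that confine every variable $v$ to $D_v$; this changes neither $\mathrm{opt}(I)$ nor $\mathrm{LP}(I)$. Cut $e$ into two free ends $p$ and $q$. Give the unary terms of $e$ to $p$, and confine $q$ to $D_e$. The resulting network $I'$ has fewer links and the same sets of usable labels, with $D_p=D_q=D_e$.

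A *chain* consists of copies of $I'$ with additional unary terms, where the end $q$ of each copy is identified with the end $p$ of the next. Its *input* is the first copy of $p$ and its *output* is the last copy of $q$. Its *table* gives the least cost for each pair of input and output labels. Chains are networks, and they remain networks when joined end to end or in a ring.

**Lemma 4.** *There are $r\ge2$ labels, which we name by the residues modulo $r$, and a chain whose table $H$ on these labels satisfies*
$$H(a,a+1)=0,\qquad H(a,b)>0\ \text{ for }b\ne a+1,\qquad H(a,a)<\infty.\tag{3.1}$$

**Proof.** Let $F$ be the table of $I'$. For $a\in D_e$ we have $\mathrm{opt}(I)\le F(a,a)<\infty$. Regard the finite values $F(a,b)$ as arc costs in a directed graph on $D_e$, and let $\lambda$ be its minimum cycle mean. There are rational node potentials $\sigma$ with
$$H(a,b):=F(a,b)+\sigma(a)-\sigma(b)-\lambda\ge0.$$

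Let $I''$ be $I'$ with the unary terms $\sigma$ on $p$ and $-\sigma$ on $q$. Then $\mathrm{opt}(I'')\ge\lambda$, and $I''$ is exact because it has fewer links than $I$. A solution of the local linear program of $I$ gives one for $I''$ of the same cost, with $\mu_p=\mu_q=\mu_e$. Hence
$$\lambda\le\mathrm{opt}(I'')=\mathrm{LP}(I'')\le\mathrm{LP}(I)<\mathrm{opt}(I).$$
It follows that $0<H(a,a)<\infty$ for all $a\in D_e$.

Choose a minimum mean cycle with the fewest arcs, and name its nodes $0,1,\dots,r-1$ in order. Then $H$ vanishes on its arcs, and $r\ge2$. Any other zero of $H$ on these nodes would give a shorter minimum mean cycle. Finally, $H$ differs from $F$ only by unary terms, so it is the table of a chain. ♦

We next build a chain that interchanges two labels. The device of following pairs of labels is borrowed from Kolmogorov and Živný [2013].

**Lemma 5.** *Some chain allows only the labels $0$ and $1$ at its ends and has a table $G$ with $G(0,1)=G(1,0)=0$ and $0<G(0,0),\,G(1,1)<\infty$.*

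**Proof.** For residues $a\ne b$ and $a'\ne b'$, write $(a,b)\Rightarrow(a',b')$ if some chain allows only $a,b$ at its input and only $a',b'$ at its output, and its table satisfies
$$G(a,a')=G(b,b')=0,\qquad G(a,b')>0,\qquad G(b,a')>0.$$
We call the last two values, which may be infinite, the first and second *crossing costs*. Joining chains shows that $\Rightarrow$ is transitive. Each crossing cost of the joined chain is the smaller of the corresponding crossing costs of its two parts.

A sufficient condition for $(a,b)\Rightarrow(a',b')$ is
$$H(a,a')+H(b,b')<H(a,b')+H(b,a').\tag{3.2}$$
To see this, forbid the other labels, and subtract $H(a,a')$ and $H(b,b')$ from the costs of the input labels $a$ and $b$. The crossing costs $X,Y$ then have a positive sum. Adding $\tau$ to input label $a$ and $-\tau$ to output label $a'$ changes them to $X+\tau$ and $Y-\tau$, and a suitable $\tau$ makes both positive. Finite entries stay finite.

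By (3.1) and (3.2), we have the *shifts* $(a,b)\Rightarrow(a+1,b+1)$. So all pairs with the same difference $b-a$ can be reached from one another. We now show how to change the difference.

For a residue $s\ne0$, let $\varphi(s)=\min_aH(a,a+1+s)$, which is positive. Call $s$ *primitive* if $\varphi(s)<\infty$ and $\varphi(s)<\varphi(j)+\varphi(s-j)$ for all $j\notin\{0,s\}$. By induction on the value of $\varphi$, every $s$ with $\varphi(s)<\infty$ is a sum of primitive residues. Since $\varphi(-1)<\infty$, the primitive residues generate $\mathbb Z_r$.

Let $s$ be primitive, let $a$ attain $\varphi(s)$, and let $j\notin\{0,s\}$. Put $b=a+j$, $a'=a+1+s$ and $b'=b+1$. The left side of (3.2) is $\varphi(s)$, and the right side is at least $\varphi(j)+\varphi(s-j)$. So the difference $j$ can be changed to $j-s$. Reversing the order in both pairs changes $-j$ to $-j+s$. Thus we may add or subtract any primitive residue, provided that the difference stays nonzero.

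Consider the undirected graph on $\mathbb Z_r$ that joins $j$ to $j\pm s$ for each primitive $s$. It is connected, so it has a node whose deletion leaves it connected. By translation symmetry, $0$ is such a node. Hence the difference $1$ can be changed to $-1$, and $(0,1)\Rightarrow(1,0)$.

Since $H(1,1)<\infty$, the shift from $(0,1)$ has a finite second crossing cost, and the shift from $(1,0)$ has a finite first crossing cost. Placing $r$ shifts before the chain and $r$ shifts after it makes both crossing costs finite. ♦

**Proof of Theorem 1.** Join three copies of the chain of Lemma 5 in a ring. For each pair of end labels, fix a cheapest labeling of the interior of the chain. By symmetry, assume that $\kappa=G(0,0)\le G(1,1)$. Two of the three junctions always have the same label, so the optimal cost is $\kappa$.

Let $x^0$ give the label $0$ to all three junctions. It costs $3\kappa$, so $\mathrm{gap}=2\kappa$. Changing one junction to $1$ gains $2\kappa$ and touches no term of the opposite chain. Applying (2.2) to these three solutions gives $\mathrm{inv}\ge3\kappa$. ♦

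**Matching Networks**

The constant in Theorem 1 cannot be increased.

**Theorem 2.** *Let $D=\{0,1\}$, let each gate have cost $0$ if exactly one argument is $1$ and cost $\infty$ otherwise, and let all positions be compatible. Then the worst ratio $\mathrm{inv}/\mathrm{gap}$ over all networks is $3/2$.*

**Proof.** Regard gates as nodes and variables as edges. For the lower bound, take a triangle whose edges cost $-1$, with a free end of cost $0$ at each node. Let $x^0$ use the three free ends. Then $\mathrm{gap}=1$, and (2.2) gives $\mathrm{inv}\ge3/2$.

For the upper bound, delete loops and forbidden edges, and delete each forced edge together with its nodes. The remaining costs are linear up to a constant. Let $\partial S$ be the set of edges leaving a node set $S$, including free ends. We use the matching polytope theorem of Edmonds [1965], with free ends as slack variables. By duality, there are $\bar c_e\ge0$, and $z_S\ge0$ for sets $S$ of odd size, such that every feasible edge set $N$ satisfies
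$$c(N)=\mathrm{opt}+\bar c(N)+\sum_Sz_S\big(|N\cap\partial S|-1\big).$$

Let $M$ be the edge set of $x^0$, and let $k_S=|M\cap\partial S|$, which is odd. For $e\in M$, charge
$$\delta_e=\bar c_e+\sum_{S:\ e\in\partial S,\ k_S\ge3}z_S$$
to a gate at an end of $e$. Since $|N\cap\partial S|\ge1$ for every odd $S$,
$$\mathrm{gain}(N)\le\bar c(M\setminus N)+\sum_{S:\,k_S\ge3}z_S\,|(M\setminus N)\cap\partial S|=\sum_{e\in M\setminus N}\delta_e.$$
The gates charged for the edges of $M\setminus N$ are touched by $N$, so the charges satisfy (2.1). Their total is $\bar c(M)+\sum_{k_S\ge3}z_Sk_S$. This is at most $\frac32\,\mathrm{gap}$, because $k_S\le\frac32(k_S-1)$ for $k_S\ge3$. ♦

To summarize, the worst ratio of a class of networks is never strictly between 1 and 3/2, and both values occur. We do not determine which larger values occur. Networks of delta-matroid gates are a natural next case; Mömke [2026] gives optimality certificates for the even ones.

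## 4. THE INVERSE VALUED CONSTRAINT SATISFACTION PROBLEM

In this section, we let a variable occur in any number of terms, and we no longer assume that unary costs are available. We show that a failure of the identity can then be amplified to the largest order that Lemma 2 permits.

A *language* is any set $\Gamma$ of tables on $D$. An *instance of $\Gamma$* is one in which each $f_t$ is a nonnegative rational multiple of a table in $\Gamma$. We use the convention $0\cdot\infty=\infty$, so a term of weight zero still imposes its constraint.

**Theorem 3.** *For every language $\Gamma$ on a finite label set, exactly one of the following holds.*

*(a) Every feasible instance of $\Gamma$ is exact, and $\mathrm{inv}=\mathrm{gap}$ for every feasible $x^0$.*

*(b) There is a constant $\gamma>0$ such that, for every large $m$, some instance with $m$ terms has a feasible $x^0$ with $\mathrm{inv}\ge\gamma\sqrt m\cdot\mathrm{gap}>0$. Moreover, the forward problem is NP-hard, and deciding whether $\mathrm{inv}=0$ is coNP-hard.*

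We need some terminology. An *operation* on a set $A$ is a map $g:A^p\to A$. It is applied to $p$ tuples, or to $p$ solutions, coordinate by coordinate. It is *idempotent* if $g(a,\dots,a)=a$ for all $a$. It is *cyclic* if $p\ge2$ and $g(a_1,\dots,a_p)=g(a_2,\dots,a_p,a_1)$ for all arguments. A *clone* is a set of operations that contains the projections and is closed under composition.

A *cyclic fractional polymorphism* of a language is a probability distribution on cyclic operations of one arity $p$ such that
$$\mathbb E_g\,f\big(g(\mathbf a^1,\dots,\mathbf a^p)\big)\le\frac1p\sum_{i=1}^pf(\mathbf a^i)\tag{4.1}$$
for every table $f$ of the language and all finite tuples $\mathbf a^1,\dots,\mathbf a^p$ of $f$.

We use two known results. The first is the main technical theorem of Kolmogorov, Krokhin and Rolínek [2017]. In their terminology, our local linear program is the basic LP relaxation of the associated $(1,\infty)$-minimal instance. The second combines theorems of Taylor [1977], Bulatov and Jeavons [2001], and Barto and Kozik [2012].

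**Property 1.** *If a finite language has a cyclic fractional polymorphism, then all its feasible instances are exact.*

**Property 2.** *Suppose that a clone of idempotent operations on a finite set $C$ contains no cyclic operation. Then there are a set $B\subseteq C$, closed under the clone, and a surjection $h:B\to\{0,1\}$ with the following property. Each operation $g$ of the clone has an index $i$ such that $h(g(b_1,\dots,b_p))=h(b_i)$ for all $b_1,\dots,b_p\in B$.*

**Operations That Preserve Optimality**

This subsection contains versions of standard constructions; see Kozik and Ochremiak [2015]. We include the proofs. Auxiliary instances may have variables that occur in no term.

Let $\Delta$ be a finite language on a label set $A$. Let $\mathcal C$ be the set of operations that map optimal solutions to optimal solutions in every feasible instance of $\Delta$. Then $\mathcal C$ is a clone. Call an operation *admissible* if it maps finite tuples of each table of $\Delta$ to finite tuples of that table. Every operation in $\mathcal C$ is admissible, as one sees from an instance with a single term of weight zero.

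**Lemma 6.** *For each $N$, there is an instance $K_N$ of $\Delta$ with variable set $A^N$ whose optimal solutions are exactly the $N$-ary operations in $\mathcal C$.*

**Proof.** For each $N$-ary $g\notin\mathcal C$, choose a feasible instance with optimal solutions $y^1,\dots,y^N$ such that $g(y^1,\dots,y^N)$ is not optimal. Rename each variable $v$ as $(y^1_v,\dots,y^N_v)\in A^N$, merging variables that receive the same name. The cost of an operation $g'$ in the renamed instance is the old cost of $g'(y^1,\dots,y^N)$. It is minimized by every $N$-ary member of $\mathcal C$, but not by $g$. Let $K_N$ be the sum of these finitely many instances. ♦

**Lemma 7.** *If $\mathcal C$ contains a cyclic operation, then $\Delta$ has a cyclic fractional polymorphism.*

**Proof.** Let $g_0\in\mathcal C$ be cyclic of arity $p$. Let $Z$ be the set of admissible cyclic operations of arity $p$; it contains $g_0$. Suppose that no distribution on $Z$ satisfies all the inequalities (4.1). By the minimax theorem, some nonnegative rational combination of them is violated by every $g\in Z$.

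The left side of this combination, with the terms of weight zero retained, is the cost $\Phi(g)$ of an instance with variable set $A^p$. Its feasible solutions are the admissible operations. Writing $\mathrm{pr}_i$ for the projections, we have $\Phi(g)>\frac1p\sum_i\Phi(\mathrm{pr}_i)$ for all $g\in Z$.

Let $g^{(j)}$ be $g$ with its arguments rotated by $j$ places, and put $\Psi(g)=\sum_{j=0}^{p-1}\Phi(g^{(j)})$. Then $\Psi$ is also the cost of an instance, and $\Psi(g)>\Psi(\mathrm{pr}_1)$ for all $g\in Z$. If $g$ minimizes $\Psi$, then so does each $g^{(j)}$, and hence so does $g_0(g^{(0)},\dots,g^{(p-1)})$. This last operation is cyclic and admissible, which is a contradiction. ♦

Choose a unary $\theta\in\mathcal C$ whose image $C$ is as small as possible. For every unary $u\in\mathcal C$, the map $\theta u$ permutes $C$, since otherwise $\theta u\theta$ would have a smaller image. In particular, we may replace $\theta$ by a power and assume that it is the identity on $C$. Taking $u'=(\theta u)^j\theta$ for a suitable $j$ gives the following fact:
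$$\text{each unary }u\in\mathcal C\text{ has a unary }u'\in\mathcal C\text{ with }u'(A)\subseteq C\text{ and }u'u=\mathrm{id}\text{ on }C.\tag{4.2}$$

**The Language of an Inexact Instance**

We now assume that $\Gamma$ has an inexact feasible instance $I$, and we prove (b). As in Kolmogorov, Krokhin and Rolínek [2017], we turn $I$ into a language.

Let $A=\{(v,a):v\in V,\ a\in D_v\}$, and call $v$ the *sort* of the label $(v,a)$. For each term $t$, let $\hat f_t$ be the table on $A$ that agrees with $f_t$ when its arguments have the sorts $v_{t1},\dots,v_{tk}$, and is infinite otherwise. For each $v$, let $\chi_v$ be the unary table that is $0$ on labels of sort $v$ and infinite elsewhere. Let $\Delta$ consist of these tables.

In a feasible instance $J$ of $\Delta$, each variable that occurs in a term has a determined sort. We use two observations.

(i) If $y$ is feasible for $I$, then giving every variable of sort $v$ the label $(v,y_v)$ is feasible for $J$.

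(ii) The instance $J$ can be converted into an instance of $\Gamma$. Delete the variables that occur in no term, replace each $\hat f_t$ by $f_t$, and drop the terms $\chi_v$. Then attach to each variable of sort $v$ a private copy of $I$ with weights zero, identifying that variable with the copy of $v$. The private copy confines the variable to $D_v$. So feasible solutions and their costs are preserved, and the size grows by a constant factor. To extend a solution of $J$, we fix one labeling of the private copy for each label.

Writing $I$ with the tables $\hat f_t$ gives an inexact instance of $\Delta$. By Property 1 and Lemma 7, the clone $\mathcal C$ of $\Delta$ has no cyclic operation. In each $K_N$, we add the term $\chi_v$ on every tuple whose entries all have sort $v$. This does not change the optimal solutions.

Let $\mathcal C_0$ consist of the operations in $\mathcal C$ that take values in $C$ and are idempotent on $C$. Their restrictions to $C$ form a clone. If the restriction of $g\in\mathcal C_0$ were cyclic, then $g(\theta a_1,\dots,\theta a_p)$ would be a cyclic operation in $\mathcal C$. So Property 2 applies. Choose $(B,h)$ as in that property, with $B$ as small as possible.

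All labels in $B$ have the same sort. Otherwise, there are $a,b\in B$ of different sorts with $h(a)\ne h(b)$. Let $g$ return its first argument when its two arguments have the same sort, and the earlier argument in a fixed order otherwise. Then $g\in\mathcal C$, because two feasible solutions have the same sort at every variable that occurs in a term. Hence $\theta g\in\mathcal C_0$. But $\theta g(a,b)=\theta g(b,a)$, which contradicts Property 2.

The next lemma produces a finite, positive cost difference between the two classes of $h$. It is here that we use the deletion of unusable labels. Fix $a,b\in B$ with $h(a)=0$ and $h(b)=1$, and recall that the variable set of $K_1$ is $A$. For $\ell\in B$, let $s(\ell)$ be the least cost in $K_1$ when variable $a$ has label $a$ and variable $b$ has label $\ell$, minus $\mathrm{opt}(K_1)$.

**Lemma 8.** *We have $s\ge0$ and $s(b)=0$. The number $\kappa=\min\{s(\ell):h(\ell)=0\}$ satisfies $0<\kappa<\infty$.*

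**Proof.** Clearly $s\ge0$. The identity map is optimal in $K_1$, so $s(b)=0$. The label $a$ occurs in a feasible solution of $I$, and the variables $a$ and $b$ have its sort. Observation (i) therefore gives $s(a)<\infty$. By (4.2), unary members of $\mathcal C$ are injective on $C$, so $s(a)>0$.

Let $B'=\{\ell\in B:s(\ell)=0\}$. Applying an operation of $\mathcal C_0$ to optimal solutions that give variable $a$ the label $a$ produces another such solution. So $B'$ is closed under $\mathcal C_0$. It contains $b$ but not $a$. By the minimality of $B$, it contains no label with $h=0$. ♦

Let $a_0$ attain the minimum in Lemma 8. We call $K_1$ the *node gadget*.

To define the *edge gadget*, list as $R^1,\dots,R^N$ all tuples that consist of the labels of $C$ in a fixed order, followed by two labels $\ell,\ell'\in B$ with $(h(\ell),h(\ell'))\ne(1,1)$. Regard them as the rows of a matrix. Its columns are distinct variables of $K_N$. We call the constant columns *anchors* and the last two columns *ports*. The edge gadget is $K_N$ with these variables marked. By Lemma 6, the tuples that its optimal solutions place on the marked variables are exactly the tuples $g(R^1,\dots,R^N)$ with $g\in\mathcal C$.

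Let $G$ be a graph on the nodes $1,\dots,n$ with no isolated node. We build an instance $J(G)$ with shared variables $z_\ell$ for $\ell\in C$ and $w_1,\dots,w_n$.

- For each node $i$, take a node gadget, and identify its variables $a$ and $b$ with $z_a$ and $w_i$.
- For each edge $ij$, take an edge gadget multiplied by $L$. Identify its anchors with the variables $z_\ell$ and its ports with $w_i$ and $w_j$.

All other variables are private to their gadgets. The *excess* of a gadget is its cost minus its own optimal cost. We choose $L=O(n)$ so large that any positive excess of an edge gadget is greater than $\kappa n$.

For a stable set $S$ of $G$, define a solution $y^S$ as follows. Give $z_\ell$ the label $\ell$. Give $w_i$ the label $b$ if $i\in S$, and the label $a_0$ otherwise. Complete each gadget by a cheapest labeling that depends only on the labels of its shared variables. Each edge gadget shows one of the rows $R^j$ and so has excess zero. The total excess of $y^S$ is $\kappa(n-|S|)$.

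**Lemma 9.** *The least total excess in $J(G)$ is $\kappa(n-\alpha)$, where $\alpha$ is the largest size of a stable set of $G$.*

**Proof.** By the choice of $L$, every optimal solution of $J(G)$ is optimal in each edge gadget. Hence, in an optimal solution, each $z_\ell$ has the label $u(\ell)$, where $u(\ell)=g(\ell,\dots,\ell)$ for some $g\in\mathcal C$. Apply the operation $u'$ of (4.2) to the whole solution. We obtain an optimal solution $y$ in which all labels lie in $C$ and each $z_\ell$ has the label $\ell$.

On the marked variables of an edge gadget, $y$ shows a tuple $g(R^1,\dots,R^N)$ with $g\in\mathcal C$. The anchors show that $g$ is idempotent on $C$. The labels lie in $C$, so we may replace $g$ by $\theta g\in\mathcal C_0$. By Property 2, both ports have labels in $B$, and their $h$-values are those of one of the rows. In particular, they are not both $1$.

Thus the nodes $i$ for which the label of $w_i$ has $h=1$ form a stable set. By Lemma 8, every other node gadget has excess at least $\kappa$. The total excess is therefore at least $\kappa(n-\alpha)$, and $y^S$ attains this value for a largest stable set $S$. ♦

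**Proof of Theorem 3.** If every feasible instance is exact, then Lemma 3 gives (a), which excludes (b). Otherwise, apply the construction to the complete graph on $n\ge2$ nodes, convert the result by observation (ii), and let $x^0=y^\emptyset$. By Lemma 9, $\mathrm{gap}=\kappa$.

Each solution $y^{\{i\}}$ has gain $\kappa$ and differs from $x^0$ only in the gadgets at node $i$. So each gadget, and each variable of $J(G)$, is changed by at most two of these $n$ solutions. Hence each term, including those of the private copies of $I$, is touched by at most two of them. By (2.2), $\mathrm{inv}\ge\kappa n/2$. The instance has $O(n^2)$ terms, and we can reach any larger number by duplicating terms with weight zero. This proves the bound on the ratio.

For a general graph $G$, Lemma 9 reduces the maximum stable set problem to the forward problem. It also shows that $\mathrm{inv}=0$ for $x^0=y^S$ if and only if $S$ is a largest stable set. Deciding this is coNP-hard: if we add a stable set $S$ of $k$ new nodes and join them to all old nodes, then $S$ is largest exactly when the old graph has no stable set of size $k+1$. ♦

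To summarize, by Lemma 2 and Theorem 3 the worst ratio of a language is either 1 or $\Theta(\sqrt m)$. By (2.4), the linear version has the same dividing line when all arities are at most $k$. Its worst ratio is at most $k$ in case (a), and it is $\Omega(\sqrt m)$ in case (b).

## 5. THE INVERSE PROBLEM FOR POLYNOMIALLY SOLVABLE LANGUAGES

In this section, we turn Theorem 3 into an algorithm. Lemma 3 alone does not suffice, because the sets $D_v$ can be hard to compute even when the forward problem is easy.

**Theorem 4.** *Let $\Gamma$ be a finite language.*

*(1) If the forward problem of $\Gamma$ is polynomially solvable, then so is the inverse problem. Unless $\mathrm P=\mathrm{NP}$, we then have $\mathrm{inv}=\mathrm{gap}$ for every instance and every feasible $x^0$.*

*(2) Suppose that $\mathrm P\ne\mathrm{NP}$ and that the sets $D_v$ can be computed in polynomial time, as they can when all entries are finite. Then the following are equivalent:*

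- *the identity $\mathrm{inv}=\mathrm{gap}$ always holds;*
- *the worst ratio $\mathrm{inv}/\mathrm{gap}$ is $o(\sqrt m)$;*
- *the forward problem is polynomially solvable;*
- *the inverse problem is polynomially solvable.*

**Proof.** We begin with (2). In case (b) of Theorem 3, all four statements fail. In case (a), all four hold, because the local linear program gives both the optimal value and, by Lemma 3, an optimal inverse solution.

For (1), suppose first that $\mathrm P=\mathrm{NP}$. Then the constraints of (2.1) can be separated in polynomial time, and the ellipsoid method applies (Grötschel, Lovász and Schrijver [1981]). Otherwise, $\Gamma$ is in case (a). Let $\mathcal C$, $K_1$, $\theta$ and $C$ be defined as in Lemma 6 and (4.2), now for the language $\Gamma$ on $D$. They depend only on $\Gamma$. Let $I$ and $x^0$ be given.

We first compute the sets $D_v\cap C$. For $a\in C$, combine $K_1$ with a copy of $I$ of weight zero, identifying the variable $a$ with $v$. The optimum equals $\mathrm{opt}(K_1)$ exactly when $u(a)\in D_v$ for some unary $u\in\mathcal C$. Since members of $\mathcal C$ preserve feasibility, (4.2) shows that this happens exactly when $a\in D_v$. So at most $|V||D|$ forward problems determine these sets.

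Next, solve the local linear program with $D_v\cap C$ in place of $D_v$. Its value is at least $\mathrm{LP}(I)=\mathrm{opt}(I)$. It is also at most $\mathrm{opt}(I)$, because $\theta$ maps an optimal solution to an optimal solution with labels in $C$. We obtain reduced costs $f^\pi_t\ge0$ such that
$$c(y)=\mathrm{opt}(I)+\sum_tf^\pi_t(y_t)\quad\text{for every feasible }y\text{ with labels in }C.\tag{5.1}$$

It remains to handle the labels outside $C$. There is a rational distribution on the admissible maps $u:D\to C$, depending only on $\Gamma$, such that $\mathbb E_uf(u(\mathbf a))\le f(\mathbf a)$ for all $f\in\Gamma$ and all finite tuples $\mathbf a$. Otherwise the minimax theorem gives, as in Lemma 7, an instance with variable set $D$ whose feasible solutions are the admissible maps, and in which every admissible map into $C$ costs more than the identity. This is impossible, because $\theta$ applied to an optimal solution is an optimal map into $C$.

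For each tuple $\mathbf a$ that occurs at term $t$ in a feasible solution, define
$$\bar f_t(\mathbf a)=f_t(\mathbf a)-\mathbb E_uf_t(u(\mathbf a))+\mathbb E_uf^\pi_t(u(\mathbf a))\ \ge\ 0.$$
Applying (5.1) to $u(y)$ gives $\sum_t\bar f_t(y_t)=c(y)-\mathrm{opt}(I)$ for every feasible $y$. By Lemma 3, lowering each entry $f_t(x^0_t)$ by $\bar f_t(x^0_t)$ solves the inverse problem. ♦

To summarize, for every finite language in case (a) of Theorem 3, the inverse problem reduces to at most $|V||D|$ forward problems and one linear program of linear size. Unless $\mathrm P=\mathrm{NP}$, this covers every polynomially solvable finite language.

## REFERENCES

Ahuja, R. K., and J. B. Orlin. 1998. Combinatorial algorithms for inverse network flow problems. Working Paper 4004, Sloan School of Management, MIT. Published in *Networks* **40** (2002), 181-187.

Ahuja, R. K., and J. B. Orlin. 2001. Inverse optimization. *Operations Research* **49**, 771-783.

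Barto, L., and M. Kozik. 2012. Absorbing subalgebras, cyclic terms, and the constraint satisfaction problem. *Logical Methods in Computer Science* **8**(1).

Bérczi, K., L. M. Mendoza-Cadena, and K. Varga. 2023. Inverse optimization problems with multiple weight functions. *Discrete Applied Mathematics* **327**, 134-147.

Bousquet, N., Z. Li, and A. Vetta. 2015. Coalition games on interaction graphs: A horticultural perspective. arXiv:1502.07713.

Bulatov, A., and P. Jeavons. 2001. Algebraic structures in combinatorial problems. Technical Report MATH-AL-4-2001, Technische Universität Dresden.

Edmonds, J. 1965. Maximum matching and a polyhedron with 0,1-vertices. *Journal of Research of the National Bureau of Standards* **69B**, 125-130.

Frank, A., and H. S. Horváth. 2026. A simplified min-max formula for the inverse arborescence problem. arXiv:2608.02496.

Frank, A., and K. Murota. 2022. A discrete convex min-max formula for box-TDI polyhedra. *Mathematics of Operations Research* **47**, 1026-1047.

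Grötschel, M., L. Lovász, and A. Schrijver. 1981. The ellipsoid method and its consequences in combinatorial optimization. *Combinatorica* **1**, 169-197.

Halldórsson, M. M. 2000. Approximations of weighted independent set and hereditary subset problems. *Journal of Graph Algorithms and Applications* **4**(1), 1-16.

Heuberger, C. 2004. Inverse combinatorial optimization: A survey on problems, methods, and results. *Journal of Combinatorial Optimization* **8**, 329-361.

Kolmogorov, V., A. Krokhin, and M. Rolínek. 2017. The complexity of general-valued CSPs. *SIAM Journal on Computing* **46**, 1087-1110. arXiv:1502.07327.

Kolmogorov, V., J. Thapper, and S. Živný. 2015. The power of linear programming for general-valued CSPs. *SIAM Journal on Computing* **44**, 1-36.

Kolmogorov, V., and S. Živný. 2013. The complexity of conservative valued CSPs. *Journal of the ACM* **60**(2).

Kozik, M., and J. Ochremiak. 2015. Algebraic properties of valued constraint satisfaction problem. *Proceedings of ICALP 2015*, 846-858.

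Liu, Z., and J. Zhang. 2003. On inverse problems of optimum perfect matching. *Journal of Combinatorial Optimization* **7**, 215-228.

Mömke, T. 2026. Weighted triangle-free 2-matchings. arXiv:2612.28292.

Taylor, W. 1977. Varieties obeying homotopy laws. *Canadian Journal of Mathematics* **29**, 498-527.

Thapper, J., and S. Živný. 2016. The complexity of finite-valued CSPs. *Journal of the ACM* **63**(4).

Werner, T. 2007. A linear programming approach to max-sum problem: A review. *IEEE Transactions on Pattern Analysis and Machine Intelligence* **29**, 1165-1179.
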